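# Conditional Lower Bounds on Approximation Schemes for the Largest Subset of Bounded Quadratic Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ageev, Kel'manov, Pyatkin, Khamidullin and Shenmaier gave a 1/2-approximation for the largest subset of $N$ Euclidean points whose quadratic variation stays within a budget. Known methods raise the ratio to $1-\varepsilon$, up to one point, in polynomial time of degree $O(1/\varepsilon)$. Under either of two assumptions, we show that the degree must grow, even if a further $N^{1-\delta}$ points may be lost, for any fixed $\delta>0$.

- If $k$-Clique has no randomized fixed-parameter algorithm, no scheme runs in time $g(\varepsilon)$ times a fixed polynomial.
- Under the randomized Satisfiability Hypothesis, no scheme runs in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial of degree $O(\varepsilon^{-1/2+\beta})$, for any $\beta>0$. This holds already in dimension $O(\varepsilon^{-1/2}\log N)$, where the power $1/2$ is optimal.

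Both lower bounds also hold for the $M$-Variance problem.

## Outline

Introduction

1. Problem formulation, known and new results
2. Problem complexity
3. Approximation algorithm

Conclusion, open problems

## Introduction

**The subject** of this paper is the problem of Ageev et al. (2017): keep as many points of a data set as possible while reducing its scatter to a prescribed fraction $\alpha$.

**The goal** is to find out how much time it takes to move their ratio 1/2 close to 1.

**The motivation** is a contrast with minimum sum-of-squares clustering. For a fixed number of clusters, that problem has a scheme with running time $2^{\mathrm{poly}(1/\varepsilon)}$ times the input size (Kumar, Sabharwal, Sen, 2010). One might hope that a single cluster can be extracted in a similar time, perhaps with an extra factor $\mathrm{poly}(1/\alpha)$. Strong NP-hardness does not exclude this. Each of the two hypotheses stated below does.

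## 1. Problem formulation, known and new results

For a finite family $\mathcal Z\subset\mathbb R^q$ with centroid $\overline y(\mathcal Z)$, put
$$f(c,\mathcal Z)=\sum_{y\in\mathcal Z}\|y-c\|^2,\qquad F(\mathcal Z)=f(\overline y(\mathcal Z),\mathcal Z),\qquad F(\emptyset)=0 .$$
We use the standard identity
$$f(c,\mathcal Z)=F(\mathcal Z)+|\mathcal Z|\,\|c-\overline y(\mathcal Z)\|^2. \tag{1}$$
It implies that $F$ is superadditive on disjoint unions, and hence monotone.

**Problem 1.** *Given* a set $\mathcal Y$ of $N$ points in $\mathbb R^q$ and $\alpha\in(0,1)$. *Find* a largest subset $\mathcal C\subseteq\mathcal Y$ that is feasible, meaning $F(\mathcal C)\le\alpha F(\mathcal Y)$.

**Problem 2 ($M$-Variance).** *Given* $\mathcal Y$ and an integer $M$. *Find* an $M$-element subset minimizing $F$.

Inputs are rational, $L$ is their bit length, and $M^*$ is the optimum of Problem 1.

### Known results

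1. Problem 1 is strongly NP-hard and has a 1/2-approximation with running time $O(N^2(q+\log N))$ (Ageev et al., 2017).

2. Problem 2 is strongly NP-hard (Kel'manov, Pyatkin, 2010). It has an FPTAS in fixed dimension, but none in general unless P = NP (Kel'manov, Romanchenko, 2014).

3. Problem 2 has a PTAS with running time $O(qN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$ (Shenmaier, 2012). One can run it for every $M$ and keep the $\lfloor M/(1+\varepsilon)\rfloor$ output points nearest to the centroid. The largest feasible set so obtained has at least $(1-\varepsilon)M^*-1$ points.

4. Related lower bounds concern densest balls (Ben-David, Eiron, Simon, 2000), balls covering a given fraction of the points (Shenmaier, 2015; Gao, Shan, Srinivas, Vijayaraghavan, arXiv:2504.02723), and $k$-means (Karthik, Minzer, arXiv:2611.14892).

A direct reduction from Clique produces instances of Problem 1 on which it is hard to tell $M^*\ge k$ from $M^*\le k-1$. That argument says nothing once the loss of one point is allowed. We know of no earlier result excluding a scheme of fixed degree with the guarantee in item 3, or for Problem 2.

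### New results

Fix any $\delta\in(0,1]$. A *scheme for Problem 1* receives an instance and $\varepsilon\in(0,1)$. With probability at least 2/3, it returns a feasible set of cardinality at least
$$(1-\varepsilon)M^*-N^{1-\delta}.$$
A *scheme for Problem 2* returns a $(1+\varepsilon)$-approximate solution with probability at least 2/3.

Both hypotheses below concern randomized algorithms with bounded error.

**Hypothesis W** (randomized FPT ≠ W[1]). For no computable $g$ can $k$-Clique be decided in time $g(k)$ times a fixed polynomial in the size of the graph.

**Hypothesis S** (randomized Satisfiability Hypothesis). For no $\beta>0$ can 3-SAT with $S$ clauses be decided in time $O(2^{S^{1-\beta}})$.

The deterministic form of Hypothesis S goes back to Stearns and Hunt (1990). We do not use ETH or Gap-ETH, in view of the subexponential 3-SAT algorithms announced in 2026; see MIT Hardness Group et al., arXiv:2611.02650.

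**Theorem 1.** Under Hypothesis W, Problem 1 has no scheme with running time $g(\varepsilon)(L/\alpha)^{O(1)}$, and Problem 2 has none with running time $g(\varepsilon)L^{O(1)}$, for any computable $g$.

**Theorem 2.** Under Hypothesis S, for all $\beta\in(0,1/2)$ and $\gamma\ge1$, Problem 1 has no scheme with running time
$$2^{O(\varepsilon^{-\gamma})}\,(L/\alpha)^{O(\varepsilon^{-1/2+\beta})}.$$
The same holds for Problem 2, with $L$ in place of $L/\alpha$. Both claims hold even for inputs with $q\le c_0\varepsilon^{-1/2}\ln N$, where $c_0$ is an absolute constant.

Section 3 shows that, in these dimensions, the power $1/2$ in Theorem 2 cannot be increased for Problem 1.

## 2. Problem complexity

### 2.1. A gap form of the problem

**Problem 1G.** *Input:* a family $\mathcal Y$ of $N$ points (repetitions allowed), a number $\varepsilon\in(0,1/4]$, an integer $M$ with $3/\varepsilon\le M\le N$, and a positive number $A\ge\max_{y\in\mathcal Y}\|y\|^2$.

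*Question:* which of the following cases holds?

- YES: some $\mathcal C$ with $|\mathcal C|=M$ has $F(\mathcal C)\le A$.
- NO: every $\mathcal C$ with $|\mathcal C|\ge(1-\varepsilon)M$ has $F(\mathcal C)>(1+\varepsilon)A$.

**Statement 1.** Problem 1G is decided in polynomial time with at most one call, at accuracy $\varepsilon/3$, to a scheme for either Problem 1 or Problem 2. The call is made on at least $N$ distinct points in dimension $q+1$. In the case of Problem 1, it has $1/\alpha\le N$.

*Proof.* Put $T=N^{\lceil1/\delta\rceil}$ and $N'=TN$. Replace every point by $T$ copies. Give the $N'$ copies a new coordinate with the values $\tau,2\tau,\dots,N'\tau$, where $\tau>0$ is a rational of polynomial length with $\tau^2N'^3\le\varepsilon A/3$. Call the resulting set $\mathcal Y'$, and put
$$A'=(1+\varepsilon/3)TA,\qquad M_0=\lceil(1-\varepsilon)M\rceil .$$

In the YES case, some $TM$ points of $\mathcal Y'$ have $F\le A'$.

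In the NO case, take any $TM_0$ or more points of $\mathcal Y'$, delete the new coordinate, and let $c$ be their centroid. Their squared distances to $c$ sum to at least $T$ times the corresponding sum for the $M_0$ points of $\mathcal Y$ nearest to $c$. So the chosen points have $F>(1+\varepsilon)TA$.

Since $(1+\varepsilon/3)^2\le1+\varepsilon$, a scheme for Problem 2 with cardinality $TM$ separates the two cases.

For Problem 1, put $\alpha=A'/F(\mathcal Y')$. If $\alpha\ge1$, the answer is YES. Otherwise call the scheme. We have $1/\alpha\le N$ because $F(\mathcal Y')\le N'A+\varepsilon A/3\le NA'$. Also $N'^{1-\delta}\le T$, so in the YES case a successful call returns at least
$$T\big((1-\varepsilon/3)M-1\big)\ge T\big((1-\varepsilon)M+1\big)\ge TM_0$$
points. In the NO case no feasible set is that large. ∎

### 2.2. The idea of the reductions

A natural reduction creates one group of points per constraint and expects a good cluster to use every group. However, the points within a group tend to form a better cluster by themselves. Karthik and Manurangsi (2019) met a similar obstacle for Closest Pair and overcame it with algebraic codes.

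We use a sparse random sample of the Boolean cube instead. It has a tight cluster around $\mu x$ for any prescribed sign vector $x$. Every comparably tight large cluster has its centroid near a point of this form. The sample therefore forces the choice of a Boolean assignment without favouring any particular one. The effect comes from the fourth-order term of
$$I(s)=\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)},\qquad |s|\le1 .$$
This function is convex, and $s^2/2\le I(s)\le s^2$.

The counting in the next lemma is the standard method of types, as used for list decoding of random codes. The idea of forcing a continuous optimizer towards sign vectors and then encoding Max-Cut also appears in hardness proofs for matrix norms (Bhaskara, Vijayaraghavan, 2011).

**Lemma 1.** Let $d\ge n\ge2$ and $D\ge1$ be integers, and let $0<\mu\le1/2$. Put
$$M=d^3,\qquad \nu=(n+1)^{-3D}e^{-nI(\mu)},\qquad \xi=(3D+1)\ln(d+1)+5 .$$
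Draw $N_0$ independent uniform vectors $(p,r)\in\{\pm1\}^n\times\{\pm1\}^{d-n}$, where $2M/\nu\le N_0\le4M/\nu$.

**(a)** Fix $x\in\{\pm1\}^n$ and a partition of $\{1,\dots,n\}$ into at most $D$ classes. With probability at least $1-2/M$, at least $M$ of the vectors satisfy $\sum_{i\in Q}x_ip_i\ge\mu|Q|$ for every class $Q$.

**(b)** With probability at least $1-e^{-d^2}$, every subfamily of at least $d^2$ vectors has the following property. If $(m,a)$ is its centroid and $x$ is the sign vector of $m$ (with $\operatorname{sign}0=1$), then
$$\|m\|^2+\frac{\mu^2}{12}\|m-\mu x\|^2+\frac12\|a\|^2\le\mu^2n+2\xi . \tag{2}$$

*Proof.* (a) Consider a class of size $j\ge1$. Let $X$ count its indices with $p_i=x_i$, and put $u=(1+\mu)j/2$. The required event is $X\ge u$. If $X'$ is binomial with parameters $j$ and $(1+\mu)/2$, then
$$\Pr[X=i]=\Pr[X'=i]\;e^{-jI(\mu)}\Big(\frac{1+\mu}{1-\mu}\Big)^{u-i}.$$
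The variable $X'$ has a mode $i_0\in\{\lceil u\rceil-1,\lceil u\rceil\}$. Thus $\Pr[X=i_0]\ge e^{-jI(\mu)}/(3(j+1))$. Adjacent binomial coefficients differ by a factor of at most $j$, so
$$\Pr[X=\lceil u\rceil]\ge(n+1)^{-3}e^{-jI(\mu)}.$$
The classes are independent, so each vector qualifies with probability at least $\nu$. The number of qualifying vectors is binomial with mean at least $2M$. Chebyshev's inequality gives (a).

(b) The average $s$ of $d^2$ independent signs takes $d^2+1$ values, each with probability at most $e^{-d^2I(s)}$. Hence $\mathbb E\,e^{d^2I(s)}\le d^2+1\le e^d$.

For a fixed subfamily of size $d^2$, put $\Phi=\sum_iI(m_i)+\sum_iI(a_i)$. The $d$ coordinates are independent, so $\mathbb E\,e^{d^2\Phi}\le e^{d^2}$. There are at most $(4ed/\nu)^{d^2}$ such subfamilies. By Markov's inequality and a union bound, with probability at least $1-e^{-d^2}$ all of them satisfy
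$$\Phi\le\ln(4ed/\nu)+2\le nI(\mu)+\xi . \tag{3}$$
The centroid of a larger subfamily is the average of the centroids of its subfamilies of size $d^2$. By convexity, it satisfies (3) as well.

The series for $I$ shows that $I(\sqrt u)-u^2/12$ is convex on $[0,1]$. It also shows that the derivative $\kappa$ of $I(\sqrt u)$ at $u=\mu^2$ lies in $[1/2,1]$. Therefore
$$I(m_i)\ge I(\mu)+\kappa(m_i^2-\mu^2)+\tfrac1{12}(m_i^2-\mu^2)^2 .$$
We have $(m_i^2-\mu^2)^2\ge\mu^2(m_i-\mu x_i)^2$ and $I(a_i)\ge a_i^2/2$. Substituting in (3) gives
$$\kappa(\|m\|^2-\mu^2n)+\frac{\mu^2}{12}\|m-\mu x\|^2+\frac12\|a\|^2\le\xi .$$
Dividing by $\kappa$ and using $1\le1/\kappa\le2$ yields (2). ∎

### 2.3. Reduction from Clique

Most points of a good cluster will come from the random sample, which holds the centroid near a sign vector. A small share will be *probes*, each testing whether that vector encodes a given edge.

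Let $G$ be a simple graph on $n_0$ vertices, and let $k\ge3$. The following parameters depend only on $k$:
$$K=\binom k2,\quad J=12K,\quad U=8J^2(k+KJ),\quad\theta=\frac1{19200KU^5},\quad\varepsilon=\frac{\theta}{8U^3}.$$
Put $t=\max\{\lceil\log_2n_0\rceil,t_0(k)\}$, with $t_0(k)$ specified below, and
$$b=8J^2t,\quad n=(k+KJ)b=Ut,\quad\ell=(J+2)b,\quad M=n^3,\quad w=\lfloor\theta M\rfloor,$$
$$R=(U^2-1)n,\qquad h=R-n+4K\ell-Kb-4K^2\ell .$$
Note that $b\le\ell\le n\le K\ell$ and $n\le Ub$. Since $U^2-2\ge4K^2$, the number $h$ is a positive integer.

**Reduction $\mathcal R_1$**

**Step 1.** Draw $4^t$ independent uniform words from $\{\pm1\}^b$. Assign them injectively to the vertices $u$ and, separately, to the ordered pairs $(u,v)$. Denote the assigned words by $[u]$ and $[u,v]$.

**Step 2.** Split $n$ coordinates into blocks $1,\dots,k$ of length $b$ and blocks $(i,j)$, $1\le i<j\le k$, of length $Jb$. For each $i<j$ and each ordered adjacent pair $(u,v)$, form a *pattern* $z\in\{0,\pm1\}^n$. It has $[u]$ in block $i$, $[v]$ in block $j$, $J$ copies of $[u,v]$ in block $(i,j)$, and zeros elsewhere. Thus $\|z\|^2=\ell$.

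**Step 3.** For every pattern $z$, create $w$ probes. Each equals $2Kz$ on the first $n$ coordinates and equals 1 on $h$ further coordinates of its own. Its remaining coordinates are zero.

**Step 4.** Draw the sample of Lemma 1 with $d=n$, $D=1$ and $\mu=1/U$. For every sampled $p$, create the point $Up$, padded with zeros.

**Output:** these points, together with $\varepsilon$, $M$ and $A=MR-K^2bw$.

Call the words *separated* if any two have inner product at most $b/J$. By Hoeffding's inequality, this fails with probability at most $16^te^{-4t}$.

For fixed $k$, the numbers $b,n,\ell,R,h$ are proportional to $t$, while $M$ and $w$ grow as $t^3$ and $\xi=O(\log t)$. So there is a computable $t_0(k)$ for which the output is a valid input of Problem 1G,
$$w\ge\theta M/2,\qquad h\le K^2\ell w,\qquad 2U^2\xi M\le Kbw/4, \tag{4}$$
and the failure probabilities of separation and of Lemma 1 sum to at most $1/10$.

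**Statement 2.** With probability at least $9/10$, the output is a YES instance if $G$ has a $k$-clique, and a NO instance otherwise.

*Proof.* Assume that the words are separated and that the conclusions of Lemma 1 hold. Vectors of length $n$ are padded with zeros where needed.

Let $y$ be a probe with pattern $z$, and let $x\in\{\pm1\}^n$. Let $\operatorname{dis}(z,x)$ count the nonzero entries of $z$ that differ from those of $x$. The choice of $h$ gives
$$\|y\|^2=R-n+4K\ell-Kb\ge R+2K\ell, \tag{5}$$
$$\|y-x\|^2=R-Kb+8K\operatorname{dis}(z,x)\le4U^2n . \tag{6}$$

*Suppose that $u_1,\dots,u_k$ form a clique.* Let $x$ have $[u_i]$ in block $i$ and copies of $[u_i,u_j]$ in block $(i,j)$. By (6), there are $Kw$ probes at squared distance $R-Kb$ from $x$. The vector $x$ is independent of the sample. So Lemma 1(a) supplies $M$ sample points with $\langle p,x\rangle\ge n/U$, that is, with $\|Up-x\|^2\le R$. These probes and $M-Kw$ of these sample points form a family with $F(\mathcal C)\le f(x,\mathcal C)\le A$.

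*Suppose that there is no $k$-clique.* By monotonicity, it suffices to consider $|\mathcal C|=\lceil(1-\varepsilon)M\rceil$. We claim that
$$F(\mathcal C)\ge|\mathcal C|R-(K-\tfrac12)Kbw . \tag{7}$$

Split $\mathcal C$ into its sample points $\mathcal C_1$ and its probes $\mathcal C_2$, and put $V=|\mathcal C_2|$. If $|\mathcal C_1|\ge n^2$, then (1) and (2) give a sign vector $x$ with
$$F(\mathcal C_1)\ge|\mathcal C_1|\Big(R-2U^2\xi+\frac{\|\overline y(\mathcal C_1)-x\|^2}{12U^2}\Big). \tag{8}$$
If $|\mathcal C_1|<n^2$, then $|\mathcal C_1|R\le U^2M$. In both cases, (4) gives
$$F(\mathcal C_1)\ge|\mathcal C_1|R-Kbw/4 . \tag{9}$$

*Case 1: $V\ge5Kw$.* Distinct patterns have inner product at most $3b$. The vertex blocks contribute at most $2b$, and the pair blocks contribute at most $J\cdot b/J$. So probes with distinct patterns have inner product at most $12K^2b\le K\ell$. For each $y\in\mathcal C_2$, this gives
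$$\sum_{y'\in\mathcal C_2}\langle y,y'\rangle\le h+4K^2\ell w+K\ell V\le5K^2\ell w+K\ell V .$$
By (5),
$$F(\mathcal C_2)=\sum_{y\in\mathcal C_2}\|y\|^2-\frac1V\sum_{y,y'\in\mathcal C_2}\langle y,y'\rangle\ge VR+K\ell(V-5Kw)\ge VR .$$
Together with (9) and superadditivity, this proves (7).

*Case 2: $V<5Kw$.* Now $|\mathcal C_1|\ge M/2\ge n^2$. Take $x$ from (8), and put $c=\overline y(\mathcal C)$ and $\rho=\|c-x\|$. We have $\rho^2\le2\|c-\overline y(\mathcal C_1)\|^2+2\|\overline y(\mathcal C_1)-x\|^2$. Hence (1), (4) and (8) give
$$f(c,\mathcal C_1)\ge|\mathcal C_1|R-\frac{Kbw}4+\frac{M\rho^2}{48U^2}. \tag{10}$$

Call a pattern *close* if $\operatorname{dis}(z,x)<b/8$. Separated words differ in at least $b/4$ positions. So all close patterns that use block $i$ place the same vertex there. In particular, each pair $(i,j)$ has at most one close pattern. If every pair had one, their vertices would form a $k$-clique. Thus at most $K-1$ patterns are close.

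By (6), probes of close patterns have squared distance at least $R-Kb$ from $x$, and all other probes have squared distance at least $R$. Also, (6) gives $\|y-c\|^2\ge\|y-x\|^2-4U\sqrt n\,\rho$ for every probe $y$. Therefore
$$f(c,\mathcal C_2)\ge VR-(K-1)Kbw-20KwU\sqrt n\,\rho . \tag{11}$$
Minimizing the quadratic in $\rho$, and using $w/M\le\theta$ and $n\le Ub$, we obtain
$$\frac{M\rho^2}{48U^2}-20KwU\sqrt n\,\rho\ge-\frac{4800K^2U^4w^2n}M\ge-\frac{Kbw}4 .$$
Adding (10) and (11) now proves (7).

Finally, $R<U^3b$, so $\varepsilon MR<\theta Mb/8\le Kbw/4$. By (7),
$$F(\mathcal C)\ge A+Kbw/2-\varepsilon MR>A+\varepsilon MR\ge(1+\varepsilon)A .\qquad∎$$

**Proof of Theorem 1.** We bound the cost of the reduction. Step 1 draws $4^t$ words. Step 3 creates at most $Kn_0^2M$ probes, each with $h$ coordinates of its own. Step 4 creates at most $4M(n+1)^3e^{t/U}$ points, because $nI(\mu)\le\mu^2n=t/U$. So $\mathcal R_1$ takes time $g_1(k)\,n_0^{O(1)}$, with $g_1$ computable and an absolute exponent.

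The accuracy $\varepsilon$ depends only on $k$. By Statements 1 and 2, either scheme in the theorem would decide $k$-Clique in time $g_2(k)\,n_0^{O(1)}$, with $g_2$ computable, and with success probability at least $\frac9{10}\cdot\frac23=0.6$. Repetition amplifies this probability, contradicting Hypothesis W. ∎

### 2.4. Reduction from Max-Cut

For the quantitative bound we drop the probes and let the graph distort the cube slightly.

We start from the following known fact. It combines the quasilinear PCP theorem (Dinur, 2007) with the standard linear-size reductions to bounded-degree Max-Cut (Papadimitriou, Yannakakis, 1991).

**Statement 3 (known).** There are an integer $\Delta\ge1$, a rational $\eta\in(0,1]$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula with $S$ clauses to an integer $s$ and a loopless multigraph with $n\le S(\log S)^{O(1)}$ vertices and degrees at most $\Delta$. If the formula is satisfiable, some cut has at least $s$ edges. Otherwise every cut has at most $s-\eta n$ edges.

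Let $E$ be the edge set, oriented arbitrarily. We may assume $s\le|E|$. Define $Bz=(z_i-z_j)_{(i,j)\in E}$. Then $\|Bz\|^2\le2\Delta\|z\|^2$, and $\|Bx\|^2=4\operatorname{cut}(x)$ for sign vectors $x$.

Fix an integer constant $\omega$ with $\omega^2\ge12(2\Delta+4\Delta^2/\eta)$. We use Lemma 1 with $d=n+|E|$ and $D=\Delta+1$. Let $1/\mu\ge2$ be an integer such that
$$\mu^4n\ge2\omega^2\xi/\eta . \tag{12}$$
Put
$$W=\omega/\mu,\qquad H=W^2n+4|E|,\qquad R=H-\omega^2n-4\mu^2s,\qquad\varepsilon=\frac{\eta\mu^4}{4\omega^2}.$$

**Reduction $\mathcal R_2$**

**Step 1.** Draw the sample of Lemma 1, indexing the signs $r_e$ by the edges.

**Step 2.** Map every sampled $(p,r)$ to the point
$$y=\Big(Wp,\ Bp,\ \big(r_e(p_i+p_j)\big)_{e=(i,j)\in E}\Big).$$

**Output:** these points, together with $\varepsilon$, $M=d^3$ and $A=MR$.

Since $(p_i-p_j)^2+(p_i+p_j)^2=4$, every point has squared norm $H$. Moreover, $\frac34H\le R\le H\le2W^2n$, and (12) gives $3/\varepsilon\le n\le M$. So the output is a valid input of Problem 1G.

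**Statement 4.** For large $n$, with probability at least $9/10$, the output is a YES instance if the formula is satisfiable, and a NO instance otherwise.

*Proof.* *Suppose that $\operatorname{cut}(x)\ge s$.* Let $d_i\in\{0,\dots,\Delta\}$ be the number of cut edges at vertex $i$, and put $y_x=(Wx,Bx,0)$. Then
$$\langle y,y_x\rangle=\sum_i(W^2+2d_i)x_ip_i,\qquad\|y_x\|^2=\sum_i(W^2+2d_i)\ge W^2n+4s .$$
Partition the vertices by the value of $d_i$. Lemma 1(a) supplies $M$ points with $\langle y,y_x\rangle\ge\mu\|y_x\|^2$. Each of them satisfies
$$\|y-\mu y_x\|^2\le H-\mu^2\|y_x\|^2\le R,$$
so together they have $F\le A$.

*Suppose that all cuts have at most $s-\eta n$ edges.* Write each edge as $e=(i,j)$. Each of the vectors $(p,(r_ep_i)_e)$ and $(p,(r_ep_j)_e)$ is uniform on the cube. So, with probability at least $1-2e^{-d^2}$, Lemma 1(b) holds for both of these transformed samples.

Let $|\mathcal C|\ge(1-\varepsilon)M\ge d^2$. Let $(m,a)$ and $(m,a')$ be the centroids of the two corresponding subfamilies. Then $\overline y(\mathcal C)=(Wm,Bm,a+a')$. Write $m=\mu x+z$, where $x$ is the sign vector of $m$.

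Average the two inequalities (2) and multiply by $W^2$. Using $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$, $W^2\ge8$ and (12), we get
$$W^2\|m\|^2+\|a+a'\|^2\le\omega^2n+\eta\mu^2n-\frac{\omega^2}{12}\|z\|^2 .$$
For the remaining coordinates,
$$\begin{aligned}\|Bm\|^2&\le4\mu^2(s-\eta n)+4\Delta\mu\sqrt n\,\|z\|+2\Delta\|z\|^2\\&\le4\mu^2s-3\eta\mu^2n+\Big(2\Delta+\frac{4\Delta^2}\eta\Big)\|z\|^2 .\end{aligned}$$
When we add these bounds, the coefficient of $\|z\|^2$ is nonpositive by the choice of $\omega$. Hence
$$\frac{F(\mathcal C)}{|\mathcal C|}=H-\|\overline y(\mathcal C)\|^2\ge R+2\eta\mu^2n\ge(1+4\varepsilon)R .$$
Therefore $F(\mathcal C)\ge(1-\varepsilon)(1+4\varepsilon)A>(1+\varepsilon)A$. ∎

**Proof of Theorem 2.** We may take $\gamma$ to be an integer. Put $\sigma=1/(8\gamma)$ and $1/\mu=\lceil n^\sigma\rceil$. Then $\mu^4n=\Omega(\sqrt n)$ and $\xi=O(\log n)$, so (12) holds for large $n$. Smaller graphs are solved by enumeration.

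The instance produced by $\mathcal R_2$ satisfies
$$1/\varepsilon=\Theta(n^{4\sigma}),\qquad \mu^2n/2\le\ln N=O(n^{1-2\sigma}),\qquad q\le(\Delta+1)n .$$
Since $\sqrt\varepsilon$ is a constant multiple of $\mu^2$, we have $q+1\le c_0\varepsilon^{-1/2}\ln N$ for an absolute constant $c_0$. Statement 1 only increases $N$ and decreases $\varepsilon$, so its call respects the restriction on the dimension.

Constructing the call takes time $2^{O(n^{1-2\sigma})}$, and the same bound holds for $L$ and $1/\alpha$. The logarithm of the running time of the assumed scheme is therefore
$$O(n^{4\sigma\gamma})+O\big(n^{2\sigma-4\sigma\beta}\cdot n^{1-2\sigma}\big)=O\big(n^{1/2}+n^{1-4\sigma\beta}\big).$$
Since $n\le S(\log S)^{O(1)}$, Statements 1 and 4 give a bounded-error algorithm for 3-SAT that contradicts Hypothesis S. ∎

## 3. Approximation algorithm

The algorithm below combines known ideas and serves to show that Theorem 2 is nearly tight. It uses the nearest-points rule of Ageev et al., with centers taken from a grid as in Kel'manov and Romanchenko (2014). The grid is restricted to a ball, as Kel'manov, Motkova and Shenmaier (2017) did for a two-cluster problem. Assume $N\ge2$.

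**Algorithm $\mathcal B$**

**Input:** $\mathcal Y$, $\alpha$ and $\varepsilon\in(0,1)$.

**Step 1.** Put $A=\alpha F(\mathcal Y)$. Carry out Steps 2 and 3 for all $y\in\mathcal Y$ and $j\in\{1,\dots,N\}$.

**Step 2.** Put $\rho^2=A/j$. Choose a rational $\lambda>0$ with $\varepsilon\rho^2/q\le\lambda^2\le4\varepsilon\rho^2/q$. List the nodes of $y+\lambda\mathbb Z^q$ within distance $2\rho$ of $y$.

**Step 3.** For each listed node $c$, collect input points in order of distance from $c$ for as long as $f(c,\cdot)\le A$.

**Output:** the largest collected set.

**Statement 5.** Algorithm $\mathcal B$ returns a feasible set of at least $(1-\varepsilon)M^*-1$ points in time $(154/\varepsilon)^{q/2}L^{O(1)}$.

*Proof.* Feasibility follows from (1). Let $\mathcal C^*$ be an optimal set with centroid $c^*$, and consider $j=M^*$. Some $y\in\mathcal C^*$ lies within distance $\rho$ of $c^*$. In the grid of this $y$, the node $c$ nearest to $c^*$ satisfies $\|c-c^*\|^2\le q\lambda^2/4\le\varepsilon\rho^2$, so it is listed.

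By (1), $f(c,\mathcal C^*)\le(1+\varepsilon)A$. The $\lfloor M^*/(1+\varepsilon)\rfloor$ smallest terms of this sum total at most $A$. This gives the bound on the cardinality.

To estimate the time, note that the cubes of side $\lambda$ centered at the listed nodes have disjoint interiors and lie in a ball of radius $3\rho$. That ball has volume at most $(2\pi e/q)^{q/2}(3\rho)^q$. So there are at most $(18\pi e/\varepsilon)^{q/2}\le(154/\varepsilon)^{q/2}$ nodes. They can be listed coordinate by coordinate with polynomial overhead. ∎

For $q\le c_0\varepsilon^{-1/2}\ln N$, this running time is a polynomial of degree $O(\varepsilon^{-1/2}\ln(2/\varepsilon))$.

## Conclusion, open problems

The ratio 1/2 of Ageev et al. can be brought arbitrarily close to 1, up to the loss of one point. Under Hypothesis W, no polynomial of fixed degree suffices for this, even with an additive loss of $N^{1-\delta}$ points. Under Hypothesis S, in dimension $q\le c_0\varepsilon^{-1/2}\ln N$ and with factors $2^{\mathrm{poly}(1/\varepsilon)}$ allowed, the infimum of the achievable powers of $1/\varepsilon$ in the degree is exactly $1/2$.

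Two questions are not settled here.

1. In unrestricted dimension, Theorem 2 and Shenmaier's scheme place that power between $1/2$ and $1$. What is its value?
2. Can the sample in Lemma 1 be constructed deterministically in time polynomial in its size? This is the main obstacle to using the deterministic forms of the two hypotheses.
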